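# The exact cost of computing the power of a Monte Carlo test with guaranteed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gandy and Rubin-Delanchy showed that a confidence interval of length $\Delta$ and coverage $1-\gamma$ for the power of a Monte Carlo test can be computed with finite expected effort, provided that the distribution $F$ of the $p$-value is Hölder continuous near the level $\alpha$. This article removes the condition and determines the smallest possible effort, including its leading constant. Finite expected effort is attainable exactly when $\mathrm P(p=\alpha)<\Delta$. At every such $F$, one algorithm has expected effort $(1+o(1))T(F,\Delta)\log(1/\gamma)$ as $\gamma\to0$, where $T$ is defined by a stopping problem for a single dataset, and no algorithm with guaranteed coverage does better. We also give finite-sample upper and lower bounds that match to a factor arbitrarily close to one in a local minimax sense. Their remainder does not depend on $\gamma$, and they remain informative as $\Delta\to0$.

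## 1. Introduction

Consider a random variable $p\in[0,1]$ with unknown distribution function $F$, a level $\alpha\in(0,1)$ and the target $\beta=F(\alpha)$. Independent copies $p_1,p_2,\ldots$ of $p$ are hidden from us. For each $i$ we may observe any number of terms of a *stream* $X^i_1,X^i_2,\ldots$ of conditionally independent Bernoulli$(p_i)$ variables. The *effort* $e$ is the total number of observations. When $p$ is the ideal $p$-value of a bootstrap or permutation test, a stream is a simulated dataset, an observation is one resampling step and $\beta$ is the power.

Gandy and Rubin-Delanchy [8] run $N$ streams in parallel, applying the sequential test of [7] to each, until an interval of length $\Delta$ and coverage $1-\gamma$ is available. Their Theorem 2.1 states that, if $F$ is Hölder continuous with exponent $\xi$ near $\alpha$, all but $\lfloor2/\xi\rfloor$ streams are resolved in finite expected time. It does not say how large the effort is, or how large it must be.

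Later work has addressed orders of magnitude. Giles and Haji-Ali [10] reach root mean squared error $\Delta$ with effort $O(\Delta^{-2}\log^2\Delta^{-1})$ under a bounded density assumption. Lee and Valiant [13] find the optimal order when a known gap separates $p$ from the threshold. Intervals that are valid for all $F$, and whose expected length has minimax order under margin conditions, are given in [14] for streams of a common length and in [17] for adaptive sampling with a fixed budget. These results leave constant factors open, and their rates refer to classes of distributions.

We find the optimal constant at each individual $F$, with no smoothness or gap condition (Theorem 2.1). It has the max–min form familiar from sequential design [4, 5, 9]. Such limits can be misleading at moderate confidence, because a good design must first be learned [16]. The difficulty is acute here: both $F$ and the design are infinite dimensional, and ever longer streams are needed as $\Delta\to0$. Theorems 2.2 and 3.1 address it with bounds in which no dimension appears. For example, suppose that $F$ has a density bounded away from zero and infinity near $\alpha$. Then the confidence level beyond which our algorithm is locally minimax, to a given tolerance, does not depend on $\Delta$.

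Several ideas are borrowed. Our test statistics come from reverse information projections [11, 12]. They are selected by Blackwell's approachability argument [1] and an online-to-batch conversion [2]; online learning was applied to sequential identification in [6]. Interleaving independent attempts follows [3]. The lower bound combines a mixture of alternatives, as in [5], with a reduction to one stream, as in [13].

Section 2 presents the algorithm and its effort, Section 3 the lower bound and Section 4 the Hölder case. All proofs are in the appendices.

## 2. The algorithm

### 2.1. A benchmark

Throughout, $0<\Delta\le1/2$, $0<\gamma\le1/4$ and $\ell=\log(1/\gamma)$. An algorithm chooses the next stream to observe, or stops, using its past observations and independent randomization. We put $e=\infty$ if it never stops. It is *valid* if its intervals have length at most $\Delta$ and, under every $F$, it reports an interval missing $\beta$ with probability at most $\gamma$. The algorithm of [8] is valid in this sense.

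Distributions are identified with their distribution functions, and $F\{V\}$ is the mass of a set $V$. For a binary word $\omega$ of length $t$ with $s$ ones, let $F[\omega]=\int p^s(1-p)^{t-s}\,\mathrm dF(p)$. A *rule* $\tau$ is a finite mixture of bounded stopping times $\tau\ge1$ for one stream. It observes a word $\omega_\tau$, with law $F^\tau$. The Kullback–Leibler divergence between $F^\tau$ and $G^\tau$ is
$$\mathrm{KL}_\tau(F,G)=\mathrm E_F\log\frac{F[\omega_\tau]}{G[\omega_\tau]}.$$
For a closed interval $I$ and a length $x\in[0,1)$, define
$$R(F,I)=\sup_\tau\ \inf_{G:\,G(\alpha)\notin I}\frac{\mathrm{KL}_\tau(F,G)}{\mathrm E_F\tau},\qquad R(F,x)=\sup_{|I|\le x}R(F,I),\qquad T(F,x)=\frac1{R(F,x)}.$$
Here $G$ ranges over distributions on $[0,1]$. Thus $R(F,I)$ is the best rate, per observation, at which evidence for $\beta\in I$ can be collected.

### 2.2. Description

The algorithm has one tuning parameter $\varepsilon$, where $1/\varepsilon\ge100$ is an integer. Put
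$$A=\log(1/\varepsilon),\qquad B=(2+A)/\varepsilon^2,\qquad \lambda=\varepsilon/(8B).$$
For a set $\mathcal C$ of distributions, let $T_{\mathcal C}=\sup_{G\in\mathcal C}T(G,(1-5\varepsilon)\Delta)$, with $T_\emptyset=\infty$.

Let $0<r\le1$. An *$r$-bet on $I$* consists of a rule $\tau\le\lceil B/r\rceil$ and two functions $Z_-,Z_+\ge\varepsilon$ of $\omega_\tau$ such that
$$\mathrm E_GZ_-\le1\ \text{ if $G(\alpha)$ lies below $I$},\qquad \mathrm E_GZ_+\le1\ \text{ if $G(\alpha)$ lies above $I$}.$$
To *place* a bet is to apply it to a fresh stream. Its scores are
$$U_\pm=1-\exp\Bigl\{-\frac\lambda2\bigl[\log Z_\pm-(1-6\varepsilon)r\tau\bigr]\Bigr\},\qquad S_\pm=U_\pm-\frac{U_\pm^2}4-\frac{\varepsilon\lambda r\tau}4 .$$

The basic step finds a bet that works for the true $F$ without estimating $F$, and then uses it. Lemma B.2 shows that the choices it requires exist.

**Algorithm 1 (Shrinking step).** The inputs are:

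- a nonempty convex set $\mathcal C$ and a length $x\le1/2$;
- an interval $V$, of length at most $4x$, containing $G(\alpha)$ for all $G\in\mathcal C$;
- a rate $r>0$ with $R(G,(1-5\varepsilon)x)>r$ for all $G\in\mathcal C$;
- error probabilities $\delta\in(0,1)$ and $\delta'\in(0,\varepsilon^2]$.

Let $\mathcal I$ consist of the intervals $[k\varepsilon x,k\varepsilon x+x]$, $k\in\mathbb Z$, that meet $V$, and let $g=\log(2|\mathcal I|/\delta')$. Fix a finite list of $r$-bets, each assigned to a member of $\mathcal I$, such that for every $G\in\mathcal C$ some bet satisfies $\mathrm E_G\exp(-S_\pm/26)\le1$ for both signs.

1. *Training.* Start with weights $w_{I,\pm}=1$, $I\in\mathcal I$. Draw a bet from the list and place it. If it is on $I$, multiply $w_{I,\pm}$ by $\exp(-S_\pm/26)$. The drawing probabilities are chosen each time so that the total weight does not increase in expectation under any $G\in\mathcal C$. Repeat until the bets on some interval $I^*$ have used at least $148g/(\varepsilon\lambda r)$ observations.
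2. *Confirmation.* Place bets drawn independently and uniformly from those placed on $I^*$ in training, counted with multiplicity. Return $I^*$ when the products of the $Z_-$ and of the $Z_+$ in this phase are both at least $1/\delta$.

The set $\mathcal C$ comes from a pilot sample. Put
$$\eta=\frac\varepsilon3,\qquad u=\frac{\varepsilon\Delta}8,\qquad n=\Bigl\lceil\frac1{\varepsilon^6\Delta}\Bigr\rceil,\qquad\rho_t=\sqrt{\frac{\log(4nt^2/\varepsilon^2)}{2t}}.$$
Let $\mathcal V$ consist of the sets $[\alpha-x,\alpha]$, $(\alpha,\alpha+x]$ and $[0,x]$, for $x\ge0$. A pilot stream with mean $\hat p_i$ after $t$ observations is given the interval $J_i=[\hat p_i-\rho_t,\hat p_i+\rho_t]\cap[0,1]$. It is *located* once $\rho_t\le\eta|\hat p_i-\alpha|$. The current set $\mathcal C$ consists of all $G$ such that, for every $W\in\mathcal V$,
$$(1-\eta)G\{W\}-u\le\frac{\#\{i:J_i\cap W\ne\emptyset\}}n,\qquad\frac{\#\{i:J_i\subseteq W\}}n\le(1+\eta)G\{W\}+u.\tag{2.1}$$
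This set is convex.

**Algorithm 2 (One attempt, with error probability $\gamma'$).**

1. Start $n$ streams. In each sweep, take one observation from every stream not yet located. End the pilot after the first sweep at which either at most $4un$ streams are unlocated, or at least $\varepsilon\ell T_{\mathcal C}$ observations have been used. Let $T_0$ be the final value of $T_{\mathcal C}$.
2. Let $V=[0,1]$, and let $J$ be the integer with $1/4<2^J\Delta\le1/2$. For $j=J,\ldots,0$, run Algorithm 1 with $x=2^j\Delta$, $r=(1-\varepsilon)2^j/T_0$ and $\delta'=\varepsilon^22^{-j}$. Use $\delta=\delta'$ if $j\ge1$ and $\delta=\gamma'$ if $j=0$. After each run, replace $V$ by the output and delete from $\mathcal C$ all $G$ with $G(\alpha)\notin V$.
3. Report $V$.

The attempt is abandoned if $T_0=\infty$, or if $\mathcal C$ is empty when a run is due to start.

The last ingredient is a *safeguard*. At stage $k=1,2,\ldots$, it takes $k$ observations from each of $k$ fresh streams. Let $\delta_k=\gamma/(8k^2)$ and $h_k=\sqrt{\log(1/\delta_k)/(2k)}$. Let $a_k$ be the proportion of stream means that are at most $\alpha-h_k$, and $b_k$ the proportion below $\alpha+h_k$. The safeguard reports $[a_k-h_k-\delta_k,\,b_k+h_k+\delta_k]$ as soon as this has length at most $\Delta$.

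**Algorithm 3 (Full algorithm).** Run the safeguard and attempts $k=1,2,\ldots$ independently, attempt $k$ with $\gamma'=\gamma2^{-k-1}$, on a common clock. Attempt 1 makes an observation at every tick, attempt $k\ge2$ at the multiples of $k^2/\varepsilon$, and the safeguard at the multiples of $1/\varepsilon$. Output the first interval reported.

As in [8], effort counts only observations. The optimization needed to choose the bets is not counted.

### 2.3. Expected effort

**Theorem 2.1.** *Algorithm 3 is valid for every $\varepsilon$. Take $1/\varepsilon=\max\{100,\lceil\log\ell\rceil\}$, and let $F$ be any distribution on $[0,1]$.*

*(a) If $\mathrm P(p=\alpha)<\Delta$, then $T(F,\Delta)<\infty$, all moments of $e$ are finite for every $\gamma$, and*
$$\lim_{\gamma\to0}\frac{\mathrm E_Fe}{\log(1/\gamma)}=T(F,\Delta).$$
*For any family of valid algorithms indexed by $\gamma$, the lower limit of this ratio is at least $T(F,\Delta)$.*

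*(b) If $\mathrm P(p=\alpha)\ge\Delta$, no valid algorithm stops with probability greater than $2\gamma$.*

The competitors in (a) may be designed for the particular $F$. Algorithm 3 is given only $\alpha$, $\Delta$ and $\gamma$.

For the finite-sample bound, write $F_-(x)=F\{[\alpha-x,\alpha]\}$ and $F_+(x)=F\{(\alpha,\alpha+x]\}$. Let $\mathcal N$ be the set of all $G$ such that, for both signs and all $x\ge0$,
$$G_\pm(x)\le(1+\varepsilon)F_\pm((1+\varepsilon)x)+\varepsilon\Delta,\qquad F_\pm(x)\le(1+\varepsilon)G_\pm((1+\varepsilon)x)+\varepsilon\Delta.$$
Apart from a mass of order $\varepsilon\Delta$, these distributions agree with $F$ to relative accuracy $\varepsilon$ at every distance from $\alpha$. The cost of the pilot is measured by
$$D=\frac1\Delta\,\mathrm E_F\bigl[\max(|p-\alpha|,d)^{-2}\bigr]\log\frac2{\Delta d},\qquad d=\inf\{x\ge0:\mathrm P_F(|p-\alpha|\le x)\ge u\},$$
with $D=\infty$ if $d=0$.

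From now on, $C$ denotes absolute constants unless stated otherwise, and $K$ denotes constants that depend only on $\varepsilon$ and are at most $\varepsilon^{-C}$. Both may change from line to line.

**Theorem 2.2.** *For all $\varepsilon,\alpha,\Delta,\gamma$ and $F$, Algorithm 3 satisfies*
$$\mathrm E_Fe\le(1+C\varepsilon)\,T_{\mathcal N}\,\{\log(1/\gamma)+K\}+KD.$$

## 3. Optimality at a finite confidence level

The next bound is uniform in $F$ and $\Delta$. It holds with high probability, and not only on average.

**Theorem 3.1.** *For every valid algorithm and every $F$,*
$$\mathrm P_F\bigl\{e<(1-5\varepsilon)\,T(F,(1+3\varepsilon)\Delta)\log(1/\gamma)\bigr\}\le3\varepsilon^{-1}\gamma^{\varepsilon^5}.$$

Since $(1+3\varepsilon)(1-8\varepsilon)\le1-5\varepsilon$, we may apply this to each $G\in\mathcal N$ and compare with Theorem 2.2.

**Corollary 3.2.** *There is a $\gamma_0>0$, depending only on $\varepsilon$, with the following property. Let $\gamma\le\gamma_0$, and let $e'$ be the effort of any algorithm that is valid for length $(1-8\varepsilon)\Delta$ and error probability $\gamma$. Then, for every $F$, Algorithm 3 satisfies*
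$$\mathrm E_Fe\le(1+C\varepsilon)\sup_{G\in\mathcal N}\mathrm E_Ge'+KD.$$

The remainder is itself controlled by the benchmark.

**Proposition 3.3.** *If $d>0$, then $D\le C_\alpha T_*\log T_*$, where $T_*=T(F,\varepsilon\Delta/64)$ and $C_\alpha$ depends only on $\alpha$.*

## 4. Example: Hölder continuous distributions

The hypothesis of [8] implies that, for some $H\ge1$ and $\xi\in(0,1]$,
$$\mathrm P_F(|p-\alpha|\le x)\le Hx^\xi,\qquad x>0.\tag{4.1}$$

**Proposition 4.1.** *Assume (4.1), and fix $\varepsilon$ below a suitable absolute constant. Then, as functions of $\Delta$,*
$$T_{\mathcal N}=O(\Delta^{-2/\xi}\log^2\Delta^{-1}),\qquad D=O(\Delta^{-2/\xi}\log\Delta^{-1}).$$
*If $F$ has a density bounded away from zero and infinity near $\alpha$, then $T(F,\Delta)$ and $T_{\mathcal N}$ have exact order $\Delta^{-2}\log^2\Delta^{-1}$.*

The upper bound adapts the multilevel construction of [10]. The last case includes the uniform and Beta distributions simulated in [8]. There $D=O(T_{\mathcal N})$, so the term $KD$ can be dropped from Corollary 3.2 for all $\gamma$ below a threshold that does not depend on $\Delta$.

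In the same case, the basic algorithm of [8] needs effort of order at least $\ell\Delta^{-3}$. It starts at least order $\ell\Delta^{-2}$ streams and cannot stop while a proportion greater than $\Delta$ is unresolved. A stream with $p=\alpha$ is never resolved with probability at least $1/2$. By Pinsker's inequality, a random stream is therefore unresolved at time $t$ with probability at least of order $t^{-1/2}$. So a proportion $\Delta$ of the streams runs for order $\Delta^{-2}$ steps.

## 5. Conclusions

The only obstacle to guaranteed precision is an atom of mass at least $\Delta$ at $\alpha$. In its absence, the optimal effort is asymptotically $T(F,\Delta)\log(1/\gamma)$, and not knowing $F$ costs nothing to first order.

Two limitations remain. The constants $K$ are large and the choice of bets is not shown to be computationally efficient, so Algorithm 3 is not offered as a practical implementation. Also, the finite-sample comparison is with the worst case over $\mathcal N$, at a slightly shorter length. We have proved the comparison at $F$ itself only for fixed $F$ and $\Delta$, as $\gamma\to0$.

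## Appendix A: Properties of the benchmark

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use the following form of the separating hyperplane theorem.

**(S)** If a nonempty convex subset of $\mathbb R^M$ contains no vector with all coordinates positive, then some probability vector $\pi$ satisfies $\pi\cdot z\le0$ for all $z$ in the set.

Write $\mathsf d_y$ for the point mass at $y$.

**Lemma A.1.**

1. *If $R(F,I)>0$, then $\beta\in I$.*
2. *$R(F,sx)\ge sR(F,x)$ whenever $s\ge1$ and $sx<1$.*
3. *$R(F,0)=0$, and $0\le R(F,x)-R(F,x')\le\log\frac{1-x'}{1-x}$ for $0\le x'\le x<1$.*
4. *$R(\cdot,x)$ is lower semicontinuous under weak convergence.*
5. *If $\mathrm P(p=\alpha)<x$, then $R(F,x)>0$.*

*Proof.* (1) Otherwise $G=F$ is allowed in the infimum.

(2) Dilate an interval $I\ni\beta$ about $\beta$ by the factor $s$. If $G(\alpha)$ is outside the dilated interval, then $G'=s^{-1}G+(1-s^{-1})F$ has $G'(\alpha)\notin I$. By convexity, $\mathrm{KL}_\tau(F,G')\le s^{-1}\mathrm{KL}_\tau(F,G)$.

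(3) Mixing $G$ with weight $\theta$ of any other distribution increases $\mathrm{KL}_\tau(F,G)$ by at most $-\log(1-\theta)$. Mixing $F$ with a vanishing weight of $\mathsf d_0$ or $\mathsf d_1$ thus gives $R(F,0)=0$.

For the upper bound, it suffices to consider $I=[a,b]\subseteq[0,1]$ of length $x$. Put $1-\theta=(1-x)/(1-x')$. The interval $I'=[a/(1-\theta),\,1-(1-b)/(1-\theta)]$ has length $x'$. If $G(\alpha)\notin I'$, mixing $G$ with weight $\theta$ of $\mathsf d_0$ or $\mathsf d_1$ moves $G(\alpha)$ out of $I$. As $\mathrm E_F\tau\ge1$, we get $R(F,I)\le R(F,I')-\log(1-\theta)$.

(4) Fix $\tau$ and $I$. On a finite simplex, the divergence is jointly lower semicontinuous, and continuous into $[0,\infty]$ in its second argument. The infimum over $G$ is therefore a minimum over the compact closure of $\{G^\tau:G(\alpha)\notin I\}$, and is lower semicontinuous in $F$. Also $\mathrm E_F\tau$ is continuous in $F$. Now take suprema.

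(5) Choose $I$ of length $x$ with $[F(\alpha-),F(\alpha)]$ in its interior. By the portmanteau theorem, $G(\alpha)\in I$ throughout a weak neighborhood of $F$. Moments generate the weak topology on $[0,1]$. Hence, for some constant rule $m$ and some $\theta>0$, every $G$ with $G(\alpha)\notin I$ has $G^m$ at total variation distance at least $\theta$ from $F^m$. Pinsker's inequality gives $R(F,I)\ge2\theta^2/m$. ∎

Let $\mathcal Y$ be the set of finite convex combinations of the functions $\omega\mapsto\log(F[\omega]/G[\omega])$, where $G\ge\varepsilon F$ as measures. They are considered on words with $F[\omega]>0$. Write $Y_\tau=Y(\omega_\tau)$ and $\varphi(y)=\exp(-y)-1+y$. We have
$$y^2\le(2+A)\varphi(y),\qquad\varphi(sy)\le s^2(2+A)\varphi(y)\qquad(y\le A,\ 0\le s\le1).\tag{A.1}$$
For $y\le0$ this follows from the power series. For $y>0$ it follows from $y^2/(2+y)\le\varphi(y)\le y^2/2$.

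**Lemma A.2.** *Let $Y\in\mathcal Y$ and let $\tau$ be a rule. Then $Y\le A$ and*
$$\mathrm E_F\varphi(Y_\tau)\le\mathrm E_FY_\tau,\qquad\mathrm E_FY_\tau^2\le(2+A)\mathrm E_FY_\tau.$$
*For $0<r\le1$, put $m=\lceil B/r\rceil$, $\tau'=\min(\tau,m)$ and $c=r\mathrm E_F\tau'$. Then $\mathrm P_F(\tau>m)\le c/B$. If $\mathrm E_FY_{\tau'}\le c$, then also*
$$\mathrm E_F[A-Y_{\tau'};\,\tau>m]\le2\varepsilon c.$$

*Proof.* The bound $Y\le A$ follows from $G\ge\varepsilon F$. Jensen's inequality gives $\mathrm E_F\exp(-Y_\tau)\le1$. This is the first moment inequality, and (A.1) gives the second. The probability bound is Markov's inequality for $\tau'$. By Cauchy–Schwarz, the last expectation is at most
$$Ac/B+\sqrt{(c/B)(2+A)c}\le\varepsilon^2c+\varepsilon c.\qquad∎$$

## Appendix B: The shrinking step

Since $\lambda(A+B+1)\le\varepsilon/4$, every $r$-bet satisfies $0<(1-U_\pm)^2\le\exp(\varepsilon/4)$ and $|U_\pm|\le1$. Let $I^+$ denote $I$ extended by $2\varepsilon|I|$ at each end.

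**Lemma B.1.** *If $0<r\le1$ and $R(F,I)>r$, there is an $r$-bet on $I^+$ with*
$$\mathrm E_F\exp(-S_\pm/26)\le1-\varepsilon\lambda r/208.$$

*Proof.* Choose $\tau$ with $\mathrm{KL}_\tau(F,G)\ge r\mathrm E_F\tau$ whenever $G(\alpha)\notin I$. Define $m$, $\tau'$ and $c$ as in Lemma A.2. The bet uses the rule $\tau'$. We first construct $Z_\pm$ such that
$$\mathrm E_F(1-U_\pm)^2\le1-\varepsilon\lambda c.\tag{B.1}$$
The two signs are treated alike, so consider $Z_+$. If no $G(\alpha)$ lies above $I^+$, a large constant will do.

Otherwise put $s=\lambda/(1+\lambda)$, $P=F^{\tau'}$ and $h(Q)=\sum_\omega P(\omega)^{1-s}Q(\omega)^s$. Let $G(\alpha)$ lie above $I^+$. Since $\beta\in I$, the mixture $G_\varepsilon=(1-\varepsilon)G+\varepsilon F$ has $G_\varepsilon(\alpha)$ above $I$. Thus $Y=\log(F[\cdot]/G_\varepsilon[\cdot])$ satisfies $\mathrm E_FY_\tau\ge c$. As $Y_\tau-Y_{\tau'}\le(A-Y_{\tau'})\mathbb I[\tau>m]$, Lemma A.2 gives $\mathrm E_FY_{\tau'}\ge(1-2\varepsilon)c$.

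The function $h$ is concave and $h\le1=h(P)$. Using (A.1),
$$h(G^{\tau'})\le h(G_\varepsilon^{\tau'})=\mathrm E_F\exp(-sY_{\tau'})\le1-s\{1-s(2+A)\}\mathrm E_FY_{\tau'}\le1-(1-3\varepsilon)\lambda c.$$

Let $Q_*$ maximize $h$ over the closure $\mathcal Q$ of these laws $G^{\tau'}$, a compact convex set, and put $h_*=h(Q_*)$. Some member of $\mathcal Q$ is positive on the support of $P$, and $z^s$ has infinite slope at zero. Hence $Q_*$ is positive on that support too. Put $Z^\circ=(P/Q_*)^{1-s}/h_*$ there, and $Z^\circ=0$ elsewhere.

Differentiating $h$ at $Q_*$ in the direction of $Q\in\mathcal Q$ gives $\mathrm E_QZ^\circ\le1$. Since $\lambda(1-s)=s$, we also have $\mathrm E_F(Z^\circ)^{-\lambda}=h_*^{1+\lambda}\le h_*$. So $Z_+=(1-\varepsilon)Z^\circ+\varepsilon$ is allowed in a bet on $I^+$, and by convexity $\mathrm E_FZ_+^{-\lambda}\le1-(1-4\varepsilon)\lambda c$. Moreover,
$$\mathrm E_F\bigl[Z_+^{-\lambda}\bigl(\exp\{\lambda(1-6\varepsilon)r\tau'\}-1\bigr)\bigr]\le\exp(\varepsilon/4)(1-6\varepsilon)\lambda c\le(1-5\varepsilon)\lambda c.$$
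Adding the two bounds proves (B.1).

Now drop the sign and put $v=\varepsilon\lambda r\tau'/4\le1/2$. Inequality (B.1) says that $\mathrm EU\ge\mathrm EU^2/2+2\mathrm Ev$. Hence $\mathrm ES\ge\mathrm EU^2/4+\mathrm Ev$. Also $S^2\le(25/8)U^2+v$, so $\mathrm ES^2\le13\,\mathrm ES$. Using $\exp(z)\le1+z+z^2$ for $z\le1$, we obtain
$$\mathrm E\exp(-S/26)\le1-\mathrm ES/52\le1-\varepsilon\lambda r/208.\qquad∎$$

**Lemma B.2.** *The choices in Algorithm 1 can be made. Under every $F$, it returns an interval missing $\beta$ with probability at most $\delta$. If $F\in\mathcal C$, then with probability at least $1-3\delta'$ it stops within*
$$\frac{\log(1/\delta)+K\log(1/\delta')}{(1-6\varepsilon)r}$$
*observations.*

*Proof.* *Existence.* Lemma A.1(3) gives $r\le\log2$, and clearly $|\mathcal I|\le6/\varepsilon$. Each $G\in\mathcal C$ has an interval $I\ni G(\alpha)$ of length $(1-5\varepsilon)x$ with $R(G,I)>r$. Then $|I^+|\le(1-\varepsilon)x$, so $I^+$ lies in a member of $\mathcal I$. Lemma B.1 supplies a bet on that member.

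Let $m=\lceil B/r\rceil$. The laws $G^m$, $G\in\mathcal C$, lie in a finite simplex. They therefore contain a finite net of total variation radius $\varepsilon\lambda r/416$. As $0\le\exp(-S_\pm/26)\le2$, the bets of the net points form a suitable list.

Given the current weights, attach to $G\in\mathcal C$ the vector of expected changes in total weight, with one coordinate for each bet. This vector is affine in $G$ and has a nonpositive coordinate. By (S), the required drawing probabilities exist.

*Coverage.* Condition on the training phase. If $\beta\notin I^*$, one of the two products in the confirmation phase is a nonnegative supermartingale. Apply Ville's inequality.

*Training.* Let $F\in\mathcal C$. The total weight is a supermartingale started at $2|\mathcal I|$. With probability at least $1-\delta'$, every weight therefore stays below $\exp(g)$. Then
$$\textstyle\sum_IS_\pm\ge-26g\tag{B.2}$$
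at all times, where $\sum_I$ runs over the bets placed so far on $I$.

Put $U'=U-U^2/8$. Then $U-U^2/4\le U'-U'^2/11$. Since $\exp(z-z^2)\le1+z$ for $z\ge-1/2$, each bet satisfies
$$\mathrm E_F\exp\{(U-U^2/4)/11\}\le\exp(\mathrm E_FU'/11).$$
Apply Ville's inequality for each $I$ and each sign. With probability at least $1-\delta'$, at all times,
$$\textstyle\sum_I\mathrm E_FU'_\pm\ge\sum_I(U_\pm-U_\pm^2/4)-11g,\tag{B.3}$$
where each expectation is taken with the bet held fixed.

At the end of training, $\sum_{I^*}\varepsilon\lambda r\tau/4\ge37g$. So (B.2) and (B.3) give $\sum_{I^*}\mathrm E_FU'_\pm\ge0$. Training uses at most $148|\mathcal I|g/(\varepsilon\lambda r)+m$ observations.

*Confirmation.* On these events, the randomly drawn bet satisfies $\mathrm EU_\pm^2\le8\mathrm EU_\pm$, and hence $\mathrm E\exp(-U_\pm/8)\le1$. With probability at least $1-\delta'$, both running sums of the $U_\pm$ stay above $-8g$. Now $U_\pm\le(\lambda/2)[\log Z_\pm-(1-6\varepsilon)r\tau]$. After bets using $t$ observations in total, we therefore have
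$$\textstyle\sum\log Z_\pm\ge(1-6\varepsilon)rt-16g/\lambda.$$
The phase ends within $\{\log(1/\delta)+16g/\lambda\}/\{(1-6\varepsilon)r\}+m$ observations. Since $m\le(B+1)/r$, the claim follows. ∎

## Appendix C: The lower bound

*Proof of Theorem 3.1.* By Lemma A.1(3), we may choose $r$ with $R(F,(1+3\varepsilon)\Delta)<r\le1$. Put $N=\lfloor(1-5\varepsilon)\ell/r\rfloor$.

Any interval of length at most $\Delta$ that contains $\beta$ lies in one of the $1+1/\varepsilon$ intervals
$$[\beta-k\varepsilon\Delta,\ \beta-k\varepsilon\Delta+(1+\varepsilon)\Delta],\qquad0\le k\le1/\varepsilon.$$
Fix one of them, $I$. Let $E$ be the event that $e\le N$ and the reported interval lies in $I$.

*A least favorable mixture.* The dilation of $I$ about $\beta$ by $1/(1-\varepsilon)$ has length at most $(1+3\varepsilon)\Delta$. So for each rule $\tau$ there is a $G$, with $G(\alpha)$ outside the dilation, such that $\mathrm{KL}_\tau(F,G)<r\mathrm E_F\tau$. The mixture $G_\varepsilon=(1-\varepsilon)G+\varepsilon F$ satisfies the same inequality, and $G_\varepsilon(\alpha)\notin I$.

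Consider all finite convex combinations
$$Y=\sum_jw_j\log\frac{F[\cdot]}{G_j[\cdot]},\qquad G_j\ge\varepsilon F,\quad G_j(\alpha)\notin I.$$
The vectors $(r\mathrm E_F\tau-\mathrm E_FY_\tau)_\tau$, indexed by the nonrandomized stopping times $1\le\tau\le N+1$, form a convex set. If none had all coordinates positive, (S) would give a rule contradicting the preceding paragraph. We can thus fix $Y$ with $\mathrm E_FY_\tau\le r\mathrm E_F\tau$ for all these $\tau$.

*One stream.* For each such $\tau$, we claim that
$$\mathrm E_F\exp\{\lambda[Y_\tau-(1+3\varepsilon)r\tau]\}\le1.\tag{C.1}$$
Use the notation of Lemma A.2. Let $Y'=Y_\tau$ if $\tau\le m$ and $Y'=A$ otherwise. Put $X=Y'-(1+3\varepsilon)r\tau'$, so that $Y_\tau-(1+3\varepsilon)r\tau\le X\le A$. The lemma gives
$$\mathrm EX\le c+2\varepsilon c-(1+3\varepsilon)c=-\varepsilon c,\qquad\mathrm EY'^2\le(2+A)c+A^2c/B\le Bc.$$
Also $(1+3\varepsilon)^2r^2\mathrm E\tau'^2\le2(B+1)c\le3Bc$, so $\mathrm EX^2\le8Bc$. As $\lambda A\le1$,
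$$\mathrm E\exp(\lambda X)\le1-\lambda\varepsilon c+8\lambda^2Bc=1,$$
which proves (C.1).

*All streams.* For a single stream under $F$, let $\Psi$ be the Snell envelope, with horizon $N+1$, of $\exp\{\lambda[Y(\omega)-(1+3\varepsilon)r|\omega|]\}$. It is a supermartingale dominating this payoff. By (C.1), it equals $1$ at the empty word.

Given the algorithm's history, the next observation in a stream has a law that depends only on the word seen in that stream. Hence the product of $\Psi$ over all streams is a supermartingale during the first $N$ observations, however the streams are chosen.

Let $\Sigma$ be the sum of $Y$ over all streams at time $\min(e,N)$. Since $(1+3\varepsilon)rN\le(1-2\varepsilon)\ell$, Markov's inequality gives
$$\mathrm P_F\{\Sigma>(1-\varepsilon)\ell\}\le\gamma^{\lambda\varepsilon}.$$
Jensen's inequality, a change of measure and validity give
$$\mathrm E_F[\exp(-\Sigma);E]\le\sum_jw_j\mathrm P_{G_j}(E)\le\gamma.$$
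Therefore $\mathrm P_F(E)\le\gamma^{\lambda\varepsilon}+\gamma^\varepsilon$.

Sum over $I$, and add $\gamma$ for the event that the reported interval misses $\beta$. As $\lambda\varepsilon\ge\varepsilon^5$, this gives $\mathrm P_F(e\le N)\le3\varepsilon^{-1}\gamma^{\varepsilon^5}$. Finally let $r$ decrease to $R(F,(1+3\varepsilon)\Delta)$. ∎

## Appendix D: Expected effort

**Lemma D.1.** *With probability at least $1-3\varepsilon^2$, the pilot has all of the following properties.*

1. *$F\in\mathcal C$ after every sweep.*
2. *If at most $4un$ streams are unlocated, then $\mathcal C\subseteq\mathcal N$.*
3. *In that case, and also after any sweep $t$ with $\rho_t\le\eta$, every member of $\mathcal C$ is within Lévy distance $C\varepsilon$ of $F$.*
4. *The pilot uses at most $KD$ observations.*

*Proof.* Let $\hat F$ be the empirical distribution of $p_1,\ldots,p_n$. Represent the $p_i$ by the quantile transform of uniform variables. The three families in $\mathcal V$ then correspond to intervals with one fixed endpoint.

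In each family, apply Bernstein's inequality with deviation $\eta v+u/4$ at the lengths $v=ku/2$, $k\ge1$, truncating the last at the end of the range. Use monotonicity in between. This gives
$$|\hat F\{W\}-F\{W\}|\le\eta F\{W\}+u\qquad\text{for all }W\in\mathcal V,\tag{D.1}$$
except with probability $6\sum_{k\ge1}\exp(-n\eta^2ku/6)\le\varepsilon^2$. By Hoeffding's inequality, $p_i\in J_i$ for all $i$ and all sweeps, except with probability $\varepsilon^2$. These two events imply (1).

The interval of a located stream lies on one side of $\alpha$. The distances of its points from $\alpha$ differ by a factor of at most $(1+\eta)/(1-\eta)\le1+\varepsilon$. In case (2), inequality (2.1) therefore gives, for all $G,G'\in\mathcal C$,
$$(1-\eta)G_\pm(x)-u\le(1+\eta)G'_\pm((1+\varepsilon)x)+5u.$$
Taking either distribution to be $F$ proves (2). In both cases of (3), all but $4un$ of the $J_i$ have length at most $2\eta$. The same argument with the sets $[0,x]$ proves (3).

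For (4), assume $d>0$. Since $\mathrm P(|p-\alpha|<d)\le u$, (D.1) shows that at most $4un$ streams have $|p_i-\alpha|<d$. A stream with $|p_i-\alpha|\ge x$ is located once $\rho_t\le\eta x/2$, which holds after $Kx^{-2}\log(2/(\Delta x))$ sweeps. The pilot thus uses at most
$$K\log\frac2{\Delta d}\,\sum_{i=1}^n\max(|p_i-\alpha|,d)^{-2}$$
observations. Markov's inequality, at level $\varepsilon^2$, completes the proof. ∎

*Proof of Theorem 2.2.* Consider attempt $k$ on the event of Lemma D.1, and suppose $T_0<\infty$. By Lemma A.1(2), the rates passed to Algorithm 1 meet its requirement.

Apply Lemma B.2 to the successive runs. Outside an event of probability at most $\sum_{j\ge1}4\varepsilon^22^{-j}+3\varepsilon^2=7\varepsilon^2$, the true $F$ belongs to $\mathcal C$ at the start of every run, and every run obeys its effort bound. Run $j\ge1$ then costs at most $K(j+1)2^{-j}T_0$. Since $\log(1/\gamma')\le k(\ell+2)$, all runs together cost at most
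$$k(1+8\varepsilon)T_0(\ell+K).\tag{D.2}$$

We may assume that $T_{\mathcal N}$ and $D$ are finite. If the pilot ends by its first criterion, then $T_0\le T_{\mathcal N}$. If it ends by its second, then $T_0\le KD/(\varepsilon\ell)$, and (D.2) is at most $kKD$. In either case, with probability at least $1-10\varepsilon^2$, attempt $k$ reports within $kM$ observations, where
$$M=(1+8\varepsilon)T_{\mathcal N}(\ell+K)+KD.$$

By tick $t$, Algorithm 3 has used at most $(1+2\varepsilon)t$ observations. Considering the first of the independent attempts that meets its bound, we get
$$\mathrm E_Fe\le(1+2\varepsilon)M\Bigl\{1+\varepsilon^{-1}\sum_{k\ge2}k^3(10\varepsilon^2)^{k-1}\Bigr\}\le(1+C\varepsilon)M.\tag{D.3}$$
∎

*Proof of Theorem 2.1.* *Validity.* Apply Lemma B.2 to the last run of each attempt. The attempts together err with probability at most $\gamma/2$.

For the safeguard, Hoeffding's inequality within streams gives $\mathrm Ea_k\le\beta+\delta_k$ and $\mathrm Eb_k\ge\beta-\delta_k$. A second application, across streams, shows that stage $k$ errs with probability at most $2\delta_k$. These probabilities sum to less than $\gamma/2$.

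*(a)* Lemma A.1(5) gives $T(F,\Delta)<\infty$. As $h_k\to0$, we have $\limsup_k\mathrm E(b_k-a_k)\le\mathrm P(p=\alpha)<\Delta$. The probability that the safeguard continues past stage $k$ thus decays exponentially, while its effort up to that stage is at most $k^3$. Hence all moments of $e$ are finite.

For the lower limit, apply Theorem 3.1 with a fixed $\varepsilon$ and let $\gamma\to0$. Then let $\varepsilon\to0$, using Lemma A.1(3).

For the upper limit, take $\varepsilon$ as in the statement. Then $\varepsilon\to0$, and every $K$ is $o(\varepsilon\ell)$. The first $t_0$ with $\rho_{t_0}\le\eta$ satisfies $nt_0=o(\varepsilon\ell)$. Since $T_{\mathcal C}\ge1$, for small $\gamma$ the second criterion cannot end the pilot before sweep $t_0$.

By Lemma D.1(3) and Lemma A.1(3)–(4), there is a deterministic $T'=T(F,\Delta)+o(1)$ with the following property. On the event of Lemma D.1, $T_{\mathcal C}\le T'$ from sweep $t_0$ onwards, and also at the end of the pilot if that comes earlier. The pilot then costs at most $\varepsilon\ell T'+n$, and $T_0\le T'$. By (D.2), the bound (D.3) holds with $M=(1+o(1))T(F,\Delta)\ell$.

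*(b)* For small $\theta>0$, let $F_\theta$ be $F$ with its atom at $\alpha$ moved to $\alpha+\theta$. Put
$$G=(1-\theta)F+\theta\mathsf d_0,\qquad G'=(1-\theta)F_\theta+\theta\mathsf d_1.$$
Then $G(\alpha)-G'(\alpha)=(1-\theta)\mathrm P(p=\alpha)+\theta>\Delta$, so any reported interval misses one of these two values.

For fixed $N$, the laws of the algorithm's first $N$ steps under $G$ and $G'$ converge in total variation to their law under $F$ as $\theta\to0$. Validity gives $\mathrm P_F(e\le N)\le2\gamma$. Now let $N\to\infty$. ∎

## Appendix E: The size of the bounds

Write $\mathcal H^2(\mu,\nu)=\sum_\omega\bigl(\sqrt{\mu^\tau(\omega)}-\sqrt{\nu^\tau(\omega)}\bigr)^2$. We use the standard inequalities
$$\mathrm{KL}_\tau(F,G)\le\sum_\omega\frac{(F^\tau-G^\tau)^2}{G^\tau},\qquad\sum_\omega\frac{(\mu^\tau-\nu^\tau)^2}{\mu^\tau+\nu^\tau}\le2\mathcal H^2(\mu,\nu)\le2\,\mathrm{KL}_\tau(\mu,\nu).\tag{E.1}$$
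Wald's identity gives
$$\mathrm{KL}_\tau(\mathsf d_p,\mathsf d_y)\le\frac{(p-y)^2}{y(1-y)}\,\mathrm E_p\tau.\tag{E.2}$$

*Proof of Proposition 3.3.* Put $Q=\mathrm E_F\max(|p-\alpha|,d)^{-2}$. We show that $Q/u\le C_\alpha T_*$. This suffices, because $d^{-2}\le Q/u$, and $T_*\ge1/u\ge1/\Delta$ by Lemma A.1(3). The bound $T_*\ge1/u$ also settles the case $d>\alpha(1-\alpha)/2$.

Otherwise, one of $[\alpha-d,\alpha]$ and $(\alpha,\alpha+d]$ has mass at least $u/2$. Let $\mu$ be $F$ conditioned on that set, and let $z$ be the point at distance $d$ on the other side of $\alpha$. The distribution $G=F+(u/4)(\mathsf d_z-\mu)$ satisfies $G\ge(u/4)(\mathsf d_z+\mu)$ and $|G(\alpha)-\beta|=u/4$. By (E.1), $\mathrm{KL}_\tau(F,G)\le(u/2)\mathcal H^2(\mu,\mathsf d_z)$.

The triangle inequality through $\mathsf d_p$, convexity and (E.2) give, for every $p$,
$$\mathcal H^2(\mu,\mathsf d_z)\le C_\alpha\max(|p-\alpha|,d)^2\,\mathrm E_p\tau.$$
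Divide by the squared maximum and integrate over $F$. This yields $\mathrm{KL}_\tau(F,G)\le C_\alpha(u/Q)\mathrm E_F\tau$ for every rule. Hence $R(F,u/8)\le C_\alpha u/Q$, as required. ∎

*Proof of Proposition 4.1.* Under (4.1), $d\ge d_0=(u/H)^{1/\xi}$ and $\mathrm E\max(|p-\alpha|,d_0)^{-2}=O(d_0^{\xi-2})$. This gives the bound on $D$.

*Upper bound on $T_{\mathcal N}$.* Fix $F'\in\mathcal N$ and put $\beta'=F'(\alpha)$. Let $L=\lfloor\log_2(1/(2\varepsilon\Delta))\rfloor$ and $d_i=(2^{-i}/(2H))^{1/\xi}$. Then $\mathrm P_{F'}(|p-\alpha|\le d_i)\le2^{1-i}$ for $1\le i\le L$.

For $1\le j\le L$, classifier $j$ has rounds $i=1,\ldots,j$. Round $i$ takes $\lceil4(N_j-i+1)/d_i^2\rceil$ new observations, where $N_j=j$ for $j<L$ and $N_L=2L$. If their mean is at least $d_i/2$ from $\alpha$, the classifier stops and reports that side. If no round stops it, it is undecided.

By Hoeffding's inequality, round $i$ reports the wrong side with probability at most $4^{-(N_j-i+1)}$, whatever $p$ is. It lets a stream with $|p-\alpha|>d_i$ continue with probability at most $1/4$. Under $F'$, the first $i$ rounds are therefore survived with probability at most $\sum_{k=0}^i2^{1-k}4^{k-i}\le4\cdot2^{-i}$. Summing over rounds shows that:

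- under $F'$, classifier $j$ is wrong or undecided with probability at most $C2^{-j}$;
- under $F'$, its expected cost is $O\bigl((N_j-j+1)2^{j(2/\xi-1)}\bigr)$;
- classifier $L$ is wrong with probability at most $4^{-L}$, for every $p$.

Let $Y_0=0$, and let $Y_j$ indicate that classifier $j$ does not report $p>\alpha$. Following [15], choose $j$ with probability $q_j\propto2^{-j}$. Run classifiers $j$ and $j-1$ one after the other on the same stream, and put $\hat Y=(Y_j-Y_{j-1})/q_j$. This defines a rule $\tau$ with
$$\mathrm E_{F'}\tau=O(L2^{L(2/\xi-2)}),\qquad\mathrm E_{F'}\hat Y^2\le CL,\qquad|\hat Y|\le2^L.$$

If $\varepsilon$ is small enough, then $\mathrm E_{F'}\hat Y\le\beta'+\Delta/16$, while $\mathrm E_G\hat Y\ge\beta'+\Delta/8$ whenever $G(\alpha)>\beta'+\Delta/4$. Put
$$Z=1+\frac{c\Delta}L\,(\beta'+\Delta/8-\hat Y),$$
where $c>0$ is a sufficiently small constant depending on $\varepsilon$. Then $Z\ge1/2$, and $\mathrm E_GZ\le1$ for these $G$. Revealing $j$ does not change the likelihood ratio, so the variational formula for the divergence applies. With $\log(1+z)\ge z-z^2$, it gives
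$$\mathrm{KL}_\tau(F',G)\ge\mathrm E_{F'}\log Z\ge\frac{c\Delta^2}{32L}.$$
For $G(\alpha)<\beta'-\Delta/4$, use the same rule, count undecided streams as zero, and reverse the signs. Thus $T(F',\Delta/2)=O(L^2\Delta^{-2/\xi})$, uniformly over $F'\in\mathcal N$.

*Lower bound.* Suppose that the density is bounded away from zero near $\alpha$. Constants may now depend on $F$ and $\alpha$. Let $\mu_l$ and $\nu_l$ be uniform on the points at distance between $2^{-l-1}$ and $2^{-l}$ below and above $\alpha$, respectively. Then $F\ge2c\sum_{l\ge l_0}2^{-l}(\mu_l+\nu_l)$ for some $c>0$ and some $l_0$ with $2^{-l_0}\le\alpha(1-\alpha)/2$.

Keep the $L'$ indices $l\ge l_0$ with $c2^{-l}\ge2\Delta$. For small $\Delta$, the number $L'$ has order $\log\Delta^{-1}$. Put $\theta=2\Delta/L'$ and $G=F+\theta\sum_l(\mu_l-\nu_l)$. Then $G(\alpha)=\beta+2\Delta$ and $G\ge c\sum_l2^{-l}(\mu_l+\nu_l)$. By (E.1), Cauchy–Schwarz, convexity and (E.2),
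$$\mathrm{KL}_\tau(F,G)\le C\theta^2\sum_l2^l\,\mathrm{KL}_\tau(\mu_l,\nu_l)\le C\theta^2\sum_l2^{-l}\,\mathrm E_{\mu_l}\tau\le C\theta^2\,\mathrm E_F\tau.$$
Hence $T_{\mathcal N}\ge T(F,\Delta)\ge1/(C\theta^2)$, which has the stated order. ∎
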